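\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{asp}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dhh}{d_{\mathrm{Hell}}}

\title{Weak approximation of an elliptic inverse problem\\
by a weighted energy estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

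\begin{abstract}
We revisit the Bayesian recovery of a log permeability from finitely many
observations of the Darcy pressure, with Gaussian noise, in dimension $d\le3$.
For the periodic prior $\cN(0,(-\Delta)^{-s})$, $s>d/2$, Dashti and Stuart
proved that truncation at Fourier frequency $N$ changes the posterior mean and
covariance of the pressure by $O(N^{-t})$, for every $t<s-d/2$. The
observations are bounded functionals on $H^1$ or, under stronger integrability
conditions on the forcing and boundary data, interior point values.

We give a short proof of this theorem, and of the accompanying well-posedness
theorem, with no additional hypotheses. Point values, which are the difficult
case, are handled by an energy estimate with a weight that is singular at the
observation points. This estimate follows from the divergence theorem and the
Poincar\'e inequality on a sphere. No $L^\infty$, $W^{1,q}$ or Schauder theory
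for the equation is used, and no regularity of the boundary is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

When the permeability of a porous medium is inferred from pressure data, the
Bayesian answer is a probability measure on a space of functions. A computation
can retain only finitely many modes of the unknown, so one wants to know how much
the discarded modes affect posterior predictions. For log normal coefficients
the effect of truncation on the forward problem was analysed by Charrier
\cite{Cha12}. The result for the inverse problem is due to Dashti and Stuart
\cite[Theorem 4.2]{DS11}, and our aim is to give a simpler proof of it.

Let $\TT^d=\R^d/(2\pi\Z)^d$ with $d\le3$, and identify functions on $\TT^d$ with
periodic functions on $\R^d$. Given $u\in C(\TT^d)$, the pressure $p=p(u)$ is the
weak solution of
\begin{equation}\label{eq:pde}
-\nabla\cdot(\e^u\nabla p)=f+\nabla\cdot g\quad\text{in }D,\qquad p\in\phi+V.
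\end{equation}
Both Dirichlet and periodic conditions appear in \cite{DS11}, and we treat them
together. Either $D\subset\R^d$ is any bounded open set and $V=H^1_0(D)$, or
$D=\TT^d$, $f$ has mean zero and $V$ consists of the functions in $H^1(\TT^d)$
with mean zero. In both cases the Poincar\'e inequality
$\|v\|_{H^1}\le C\|\nabla v\|_{L^2}$ holds on $V$. The data are
\[
y=\cG(u)+\eta,\qquad \cG(u)=\bigl(l_1(p),\dots,l_K(p)\bigr),
\]
where $\eta\sim\cN(0,\Gamma)$ is independent of $u$ and $\Gamma$ is positive
definite. We work under the hypotheses of \cite[Assumption 3.6]{DS11}, omitting
the condition on $\partial D$.

\begin{asp}\label{asp}
One of the following holds:
\begin{itemize}
\item[(i)] the $l_j$ are bounded linear functionals on $H^1(D)$, and
$f\in H^{-1}(D)$, $g\in L^2(D)$, $\phi\in H^1(D)$;
\item[(ii)] $d\in\{2,3\}$, $l_j(p)=p(x_j)$ with $x_j\in D$, and $f\in L^r(D)$,
$g\in L^{2r}(D)$, $\phi\in W^{1,2r}(D)$ for some $r>d/2$.
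\end{itemize}
\end{asp}

In either case \eqref{eq:pde} is uniquely solvable, by the Lax--Milgram lemma.
For $d=1$ point evaluation is bounded on $H^1$ and falls under (i). In (ii) we
read $p(x_j)$ as the limit of the means of $p$ over spheres shrinking to $x_j$.
We shall show that this limit exists, and for a continuous function it is the
usual value.

Given a prior $\mu_0$ for $u$, define the likelihood $L_y$ and the posterior
$\mu^y$ by
\begin{equation}\label{eq:bayes}
L_y(u)=\exp\Bigl(-\tfrac12\bigl|\Gamma^{-1/2}(y-\cG(u))\bigr|^2\Bigr),\qquad
\frac{\ud\mu^y}{\ud\mu_0}=\frac{L_y}{Z(y)},\qquad Z(y)=\int L_y\,\ud\mu_0 .
\end{equation}
To compare $\mu^y$ with its truncation we need a Lipschitz bound for $\cG$ whose
constant has finite moments under the prior. In case (i) this is the usual energy
estimate. In case (ii) the proof in \cite{DS11} combines the De Giorgi--Moser
$L^\infty$ bound with a global $W^{1,q}$ bound. The latter is assembled from
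Shaposhnikov's local estimates \cite{Sh06} by means of the Calder\'on--Zygmund
inequality, boundary charts and a partition of unity. The rate then comes from a
calculation with the Dirichlet kernel, and is carried to the posterior by a
Hellinger perturbation theorem and Fernique's theorem.

The probabilistic part of that argument has since been streamlined. Latz
\cite{La20} and Sprungk \cite{Sp20} obtain stability of the posterior under
much weaker hypotheses, the latter measuring perturbations in $L^p(\mu_0)$; see
also the recent account \cite{GO26}. Scheichl, Stuart and Teckentrup \cite{SST17}
analyse posterior expectations as ratios of prior expectations, for observations
that are continuous on $H^1$. We use these ideas, together with Charrier's idea of
estimating the Karhunen--Lo\`eve tail in moments. They do not supply the elliptic
estimate for case (ii). Point values in the log normal forward problem are
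treated in \cite{Te12} through higher regularity of $p$, which the data in
Assumption \ref{asp} do not provide.

Our main simplification is to make case (ii) an energy estimate as well. We
measure $\nabla p$ in $L^2$ with weight $|x-x_j|^{-\beta}$. This controls $p(x_j)$
when $\beta>d-2$, and the energy estimate tolerates the weight when
$\beta<\sqrt{d-1}$. For $d=2,3$ the two conditions are compatible. The
ingredients are classical. Bounding the energy in a ball by the Poincar\'e
inequality on its boundary is the device of Piccinini and Spagnolo \cite{PS72};
see also \cite{Ri04}. Estimates with power weights for operators close to the
Laplacian are developed in \cite{Ko95}, and such weights are used for Dirac
sources in \cite{AGM14,DA12}.

Section \ref{sec:bayes} contains two general facts about measures of the form
\eqref{eq:bayes}. Section \ref{sec:est} gives the Lipschitz bound for $\cG$, using
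one lemma which is proved in Appendix \ref{app}. The theorems of Dashti and Stuart
are deduced in Section \ref{sec:post}, the main one being Theorem \ref{t:main},
and Section \ref{sec:concl} comments on the scope of the method. Constants $C$
never depend on $u$ or $N$.

\section{Bayesian inverse problems with finite dimensional data}\label{sec:bayes}

In this section $X$ is any Banach space, $\mu_0$ is a Borel probability measure
concentrated on a separable subspace of $X$, and $\cG:X\to\R^K$ is continuous. We
write $\E$ for expectation over $u\sim\mu_0$. Both proofs rest on the fact that,
for $c>0$, the function $z\mapsto\exp(-c|\Gamma^{-1/2}z|^2)$ takes values in
$(0,1]$ and is globally Lipschitz.

\subsection{Well-posedness}

\begin{theorem}\label{t:wp}
The measure $\mu^y$ in \eqref{eq:bayes} is the conditional law of $u$ given $y$.
For $|y|,|y'|\le R$ the Hellinger distance satisfies
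$\dhh(\mu^y,\mu^{y'})\le C(R)|y-y'|$.
\end{theorem}

\begin{proof}
The joint law of $(u,y)$ is a constant multiple of $L_y(u)\,\mu_0(\ud u)\,\ud y$,
and $0<Z(y)\le1$. Fubini's theorem gives the first claim. The map
$y\mapsto F_y=\sqrt{L_y}$ is Lipschitz from $\R^K$ into $L^2(\mu_0)$. Hence
$\|F_y\|=\sqrt{Z(y)}$ is continuous and positive, and so is bounded away from zero
for $|y|\le R$. Therefore
\[
\sqrt2\,\dhh(\mu^y,\mu^{y'})
=\Bigl\|\frac{F_y}{\|F_y\|}-\frac{F_{y'}}{\|F_{y'}\|}\Bigr\|
\le\frac{2\|F_y-F_{y'}\|}{\|F_y\|}\le C(R)|y-y'|.\qedhere
\]
\end{proof}

\subsection{Approximation in a finite dimensional space}

Fix $y$. Let $P^N:X\to X$, $N\ge1$, be bounded projections of finite rank, put
$u^N=P^Nu$, and let $\mu_0^N$ be the law of $u^N$. The truncated posterior $\nu^N$
is the measure on $P^NX$ given by
\begin{equation}\label{eq:nu}
\frac{\ud\nu^N}{\ud\mu_0^N}=\frac{L_y}{Z_N},\qquad Z_N=\E L_y(u^N).
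\end{equation}

\begin{theorem}\label{t:ratio}
Let $G$ be a continuous map from $X$ into a Banach space $S$, with
$\E\|G(u)\|_S^2<\infty$. Suppose that
\begin{equation}\label{eq:hyp}
\bigl(\E|\cG(u)-\cG(u^N)|^2\bigr)^{1/2}+\E\|G(u)-G(u^N)\|_S\le C\psi(N),
\end{equation}
where $\psi(N)\to0$. Then $\|\E^{\mu^y}G-\E^{\nu^N}G\|_S\le C\psi(N)$.
\end{theorem}

\begin{proof}
The two expectations are $Q/Z$ and $Q_N/Z_N$, where $Z=Z(y)$,
$Q=\E[L_y(u)G(u)]$ and $Q_N=\E[L_y(u^N)G(u^N)]$. Since
$|L_y(u)-L_y(u^N)|\le C|\cG(u)-\cG(u^N)|$, we have $|Z-Z_N|\le C\psi(N)$. Using
also $L_y\le1$ and the Cauchy--Schwarz inequality,
\[
\|Q-Q_N\|_S\le\E\bigl[|L_y(u)-L_y(u^N)|\,\|G(u)\|_S\bigr]+\E\|G(u)-G(u^N)\|_S
\le C\psi(N).
\]
The positive numbers $Z_N$ tend to $Z>0$, so $\inf_NZ_N>0$. It remains to write
\[
\frac QZ-\frac{Q_N}{Z_N}=\frac{Q-Q_N}{Z_N}+\frac{Z_N-Z}{ZZ_N}\,Q.\qedhere
\]
\end{proof}

\begin{remark}
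This contains the abstract result \cite[Theorem 2.6]{DS11}. There $\mu_0$ is a
centred Gaussian, $X\hookrightarrow X'\hookrightarrow X''$, the norms
$\|I-P^N\|_{\cL(X,X')}$ are bounded, and $\psi(N)=\|I-P^N\|_{\cL(X,X'')}\to0$.
Both $F=\cG$ and $F=G$ are assumed to satisfy, for every $\eps>0$,
\[
\|F(u_1)-F(u_2)\|\le
C_\eps\exp\bigl(\eps\max\{\|u_1\|_X^2,\|u_2\|_{X'}^2\}\bigr)\|u_1-u_2\|_{X''}.
\]
Taking $u_2=0$ and $u_2=u^N$ gives $\|F(u)\|\le C_\eps\exp(\eps\|u\|_X^2)$ and
$\|F(u)-F(u^N)\|\le C_\eps\psi(N)\exp(\eps\|u\|_X^2)$ for every $\eps>0$. By
Fernique's theorem \cite{DZ92}, $\E\exp(2\eps\|u\|_X^2)<\infty$ for small $\eps$, so
Theorem \ref{t:ratio} applies. This remark is not used below.
\end{remark}

\section{Weighted estimates on the observation operator}\label{sec:est}

Let Assumption \ref{asp} hold, fix any $\alpha\in(0,1)$, and let
$X=C^\alpha(\TT^d)$, normed by the sum of the supremum norm and the H\"older
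seminorm. In case (i) put $w=1$. In case (ii) put
\begin{equation}\label{eq:beta}
w(x)=1+\sum_{j=1}^K|x-x_j|^{-\beta},\qquad\text{where}\quad
d-2<\beta<\min\Bigl\{\sqrt{d-1},\ d-\frac dr\Bigr\}.
\end{equation}
Such a $\beta$ exists because $d\in\{2,3\}$ and $r>d/2$. If $D=\TT^d$, then
$|x-x_j|$ denotes distance on the torus. Write $\|h\|_w^2=\int_Dw|h|^2\,\ud x$.

\begin{proposition}\label{p:energy}
Let $u\in X$, let $h$ be a vector field with $\|h\|_w<\infty$, and let $v\in V$
solve $\nabla\cdot(\e^u\nabla v+h)=0$ in $D$. Then each $l_j(v)$ is defined and,
with $C$ independent of $u$ and $h$,
\[
\|\nabla v\|_w+\|v\|_{H^1}+\max_j|l_j(v)|\le C\e^{2\|u\|_X}\|h\|_w .
\]
\end{proposition}

\begin{corollary}\label{c:lip}
For $u\in X$, $\cG(u)$ is defined and $\|p(u)\|_{H^1}\le C\e^{3\|u\|_X}$. For
$u_1,u_2\in X$,
\[
\|p(u_1)-p(u_2)\|_{H^1}+|\cG(u_1)-\cG(u_2)|
\le C\e^{6\max\{\|u_1\|_X,\|u_2\|_X\}}\|u_1-u_2\|_{L^\infty}.
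\]
\end{corollary}

\begin{proof}[Proof of Proposition \ref{p:energy}]
Testing the equation with $v$ gives
\begin{equation}\label{eq:plain}
\|v\|_{H^1}\le C\|\nabla v\|_{L^2}\le C\e^{\|u\|_X}\|h\|_{L^2},
\end{equation}
which settles case (i).

In case (ii) fix $\kappa>1$ with $\kappa\beta<\sqrt{d-1}$. Fix $\rho_0\in(0,1)$ so
small that the balls $B(x_j,\rho_0)$ lie in $D$ and $2\rho_0^\alpha\le\log\kappa$,
and put $\rho=\rho_0(1+\|u\|_X)^{-1/\alpha}$. On $B(x_j,\rho)$ the oscillation of
$u$ is at most $\log\kappa$, so there $\lambda\le\e^u\le\kappa\lambda$ for some
$\lambda\ge\e^{-\|u\|_X}$. Apply Lemma \ref{l:local} in this ball, use
$|x-x_j|^{-\beta}\le\rho^{-\beta}$ outside it, and sum over $j$. This gives
\[
\|\nabla v\|_w\le C\bigl(\rho^{-\beta/2}\|\nabla v\|_{L^2}+\e^{\|u\|_X}\|h\|_w\bigr)
\le C\e^{2\|u\|_X}\|h\|_w,
\]
by \eqref{eq:plain} and because $\rho^{-\beta/2}\le C\e^{\|u\|_X}$.

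Let $m(\tau)$ be the mean of $v$ over the sphere $|x-x_j|=\tau$. It is locally
absolutely continuous on $(0,\rho_0)$, and $m'(\tau)$ is the mean of the radial
derivative of $v$. Hence
\begin{equation}\label{eq:point}
\int_0^{\rho_0}|m'(\tau)|\,\ud\tau
\le C\int_{B(x_j,\rho_0)}\frac{|\nabla v|}{|x-x_j|^{d-1}}\,\ud x
\le C\|\nabla v\|_w\Bigl(\int_{|x|<\rho_0}|x|^{\beta+2-2d}\,\ud x\Bigr)^{1/2}.
\end{equation}
The last integral is finite because $\beta>d-2$. So $l_j(v)=m(0+)$ exists. Since
$\inf_\tau|m(\tau)|\le C\|v\|_{L^2}$, we also get
$|l_j(v)|\le C(\|v\|_{L^2}+\|\nabla v\|_w)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:lip}]
We first write $f=\nabla\cdot g_0$. In case (i) take $g_0=\nabla z\in L^2(D)$,
where $z\in V$ solves $\Delta z=f$. In case (ii) take $g_0=\nabla E*f$, where $E$
is the fundamental solution of $\Delta$ on $\R^d$ (with $f$ extended by zero), or
its periodic analogue if $D=\TT^d$. Since $|\nabla E(x)|\le C|x|^{1-d}$ and $2r>d$,
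the kernel is locally in $L^{2r/(2r-1)}$, and Young's inequality gives
$g_0\in L^{2r}(D)$. Replacing $g$ by $g+g_0$, we may assume that $f=0$. Moreover
$\|g\|_w$ and $\|\nabla\phi\|_w$ are finite. In case (ii) this is H\"older's
inequality, since $\beta<d-d/r$ gives $w\in L^{r/(r-1)}(D)$. In particular
$l_j(\phi)$ is defined, by \eqref{eq:point}.

Apply Proposition \ref{p:energy} with $v=p(u)-\phi$ and $h=g+\e^u\nabla\phi$. It
shows that $\cG(u)$ is defined and that
\begin{equation}\label{eq:p}
\|\nabla p(u)\|_w+\|p(u)\|_{H^1}\le C\e^{3\|u\|_X}.
\end{equation}
Apply it again with $u=u_1$, $v=p(u_1)-p(u_2)$ and
$h=(\e^{u_1}-\e^{u_2})\nabla p(u_2)$. By \eqref{eq:p} and the mean value theorem,
\[
\|h\|_w\le C\e^{4\max\{\|u_1\|_X,\|u_2\|_X\}}\|u_1-u_2\|_{L^\infty},
\]
and the Lipschitz bound follows.
\end{proof}

\section{The posterior measure for the elliptic problem}\label{sec:post}

From now on $\mu_0=\cN(0,(-\Delta)^{-s})$, where $s>d/2$ and $\Delta$ acts on
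functions of mean zero on $\TT^d$, and $P^N$ is Fourier truncation. Thus
\begin{equation}\label{eq:KL}
u=\sum_{k\in\Z^d\setminus\{0\}}|k|^{-s}\xi_k\varphi_k,\qquad
u^N=\sum_{0<|k|_\infty\le N}|k|^{-s}\xi_k\varphi_k .
\end{equation}
Here the $\xi_k$ are independent standard normal variables, and
$\varphi_k,\varphi_{-k}$ are the $L^2$-normalized cosine and sine with frequency
$\pm k$. In particular the $\varphi_k$ are uniformly bounded.

\subsection{Moments of the prior}

A single calculation gives the regularity of $u$, its exponential moments and the
truncation rate. It is the familiar proof of Kolmogorov's continuity test by
Sobolev embedding; compare \cite{Cha12,DZ92}.

\begin{lemma}\label{l:prior}
Let $0<t<s-d/2$. There is $\alpha\in(0,1)$ such that $u$ lies almost surely in the
closure of the trigonometric polynomials in $X=C^\alpha(\TT^d)$, and
\[
\bigl(\E\|u-u^N\|_X^4\bigr)^{1/4}\le CN^{-t},\qquad
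\E\,\e^{c\|u\|_X}+\sup_N\E\,\e^{c\|u^N\|_X}<\infty\quad\text{for all }c>0 .
\]
\end{lemma}

\begin{proof}
Choose $0<\alpha<\sigma<1$ with $\sigma\le s-d/2-t$, and a finite
$q_0>d/(\sigma-\alpha)$. The Sobolev embedding theorem \cite[Chapter 3]{ST87} states
that
\[
\|v\|_{C^\alpha}\le C\|(-\Delta)^{\sigma/2}v\|_{L^{q_0}(\TT^d)}
\]
for trigonometric polynomials $v$ of mean zero. By H\"older's inequality we may
replace $q_0$ by any $q\ge q_0$, with $C$ independent of $q$.

Take $v=u^M-u^N$, where $0\le N<M$ and $u^0=0$. At each point,
$(-\Delta)^{\sigma/2}v$ is a centred normal variable with variance at most
\[
C\sum_{|k|_\infty>N}|k|^{2\sigma-2s}\le C\sum_{n>N}n^{-1-2t}\le C(N+1)^{-2t}.
\]
A standard normal variable satisfies $\E|\xi|^q\le q^{q/2}$, so Fubini's theorem
gives
\begin{equation}\label{eq:mom}
\bigl(\E\|u^M-u^N\|_X^q\bigr)^{1/q}\le C\sqrt q\,(N+1)^{-t}
\end{equation}
for $q\ge q_0$. After enlarging $C$ this holds for all $q\ge1$. Thus $(u^M)$ is
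Cauchy in $L^q(\mu_0;X)$, its limit is $u$, and \eqref{eq:mom} also holds with $u$
in place of $u^M$. The choice $q=4$ gives the first bound. The choice $N=0$ bounds
each of the exponential moments by $1+\sum_{q\ge1}(cC\sqrt q)^q/q!<\infty$.
\end{proof}

\subsection{Well-posedness and weak approximation by Fourier truncation}

We can now prove \cite[Theorems 4.1 and 4.2]{DS11}.

\begin{theorem}\label{t:wpe}
Let Assumption \ref{asp} hold and let $\mu_0=\cN(0,(-\Delta)^{-s})$ with $s>d/2$.
Then the law of $u$ given $y$ is the measure $\mu^y$ in \eqref{eq:bayes}, and
$\dhh(\mu^y,\mu^{y'})\le C(R)|y-y'|$ whenever $|y|,|y'|\le R$.
\end{theorem}

\begin{proof}
Take $X$ from Lemma \ref{l:prior}. By Corollary \ref{c:lip}, $\cG$ is continuous on
$X$, so Theorem \ref{t:wp} applies.
\end{proof}

For $a,b\in H^1(D)$ let $a\otimes b$ be the operator
$v\mapsto\langle b,v\rangle_{H^1}\,a$. Its norm in $\cL(H^1,H^1)$ is
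$\|a\|_{H^1}\|b\|_{H^1}$.

\begin{theorem}\label{t:main}
Let Assumption \ref{asp} hold and let $\mu_0=\cN(0,(-\Delta)^{-s})$ with $s>d/2$.
Fix $y\in\R^K$, define $\nu^N$ by \eqref{eq:nu} and \eqref{eq:KL}, and write
$p^N=p(u^N)$, $\bar p=\E^{\mu^y}p$ and $\bar p^N=\E^{\nu^N}p^N$. For every
$t<s-d/2$ there is $C$ such that, for all $N\ge1$,
\[
\|\bar p-\bar p^N\|_{H^1}\le CN^{-t}
\]
and
\[
\bigl\|\E^{\mu^y}(p-\bar p)\otimes(p-\bar p)
-\E^{\nu^N}(p^N-\bar p^N)\otimes(p^N-\bar p^N)\bigr\|_{\cL(H^1,H^1)}\le CN^{-t}.
\]
\end{theorem}

\begin{proof}
We may assume $t>0$. Take $X$ from Lemma \ref{l:prior} and put
$A_N=\max\{\|u\|_X,\|u^N\|_X\}$. Let $G=p$ with $S=H^1(D)$, or $G=p\otimes p$ with
$S=\cL(H^1,H^1)$. Note that
\begin{equation}\label{eq:tensor}
\|a\otimes a-b\otimes b\|_{\cL(H^1,H^1)}
\le(\|a\|_{H^1}+\|b\|_{H^1})\|a-b\|_{H^1}.
\end{equation}
For either choice, Corollary \ref{c:lip} therefore shows that $G$ is continuous,
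that $\|G(u)\|_S\le C\e^{6\|u\|_X}$, and that
\[
|\cG(u)-\cG(u^N)|+\|G(u)-G(u^N)\|_S\le C\e^{9A_N}\|u-u^N\|_X .
\]
By Lemma \ref{l:prior}, $\E\|G(u)\|_S^2$ is finite, and the right-hand side above
has $L^2(\mu_0)$ norm at most
\[
C\bigl(\E\,\e^{36A_N}\bigr)^{1/4}\bigl(\E\|u-u^N\|_X^4\bigr)^{1/4}\le CN^{-t}.
\]
So Theorem \ref{t:ratio} applies with $\psi(N)=N^{-t}$. For $G=p$ it gives the first
claim, and in particular $\bar p^N$ is bounded in $H^1$. The two covariances are
$\E^{\mu^y}(p\otimes p)-\bar p\otimes\bar p$ and
$\E^{\nu^N}(p^N\otimes p^N)-\bar p^N\otimes\bar p^N$. The second claim thus follows
from the case $G=p\otimes p$ and from \eqref{eq:tensor} with $a=\bar p$,
$b=\bar p^N$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The well-posedness and weak approximation theorems of \cite{DS11} follow from a
weighted energy estimate, a Gaussian moment calculation and a comparison of two
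ratios. The saving comes from estimating point values of the pressure only where
they are observed. We have not reproved the intermediate $L^\infty(D)$ and
$W^{1,q}(D)$ bounds of \cite{DS11}, which the theorems do not need, and in case
(ii) our constants depend on the distance from the points $x_j$ to $\partial D$.
The treatment of point values is confined to $d\le3$, since $d-2<\sqrt{d-1}$ fails
for $d\ge4$.

\appendix
\section{The weighted energy estimate in a ball}\label{app}

Write $B_\tau=\{x\in\R^d:|x|<\tau\}$ and $S_\tau=\partial B_\tau$, with $d\ge2$. The
first nonzero eigenvalue of the Laplacian on the unit sphere is $d-1$. Hence a
smooth function $v$ with mean $m(\tau)$ over $S_\tau$ satisfies
\begin{equation}\label{eq:poinc}
\|v-m(\tau)\|_{L^2(S_\tau)}\le\frac{\tau}{\sqrt{d-1}}\,\|\nabla v\|_{L^2(S_\tau)}.
\end{equation}
The first step of the following proof uses \eqref{eq:poinc} as in \cite{PS72}.

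\begin{lemma}\label{l:local}
Let $\beta>0$ and $\kappa\ge1$ satisfy $\kappa\beta<\sqrt{d-1}$. Let $a$ be
measurable with $0<\lambda\le a\le\kappa\lambda$ on $B_\rho$. If $v\in H^1(B_\rho)$
and $h\in L^2(B_\rho;\R^d)$ satisfy $\nabla\cdot(a\nabla v+h)=0$ in $B_\rho$, then
\[
\int_{B_\rho}\frac{|\nabla v|^2}{|x|^\beta}\,\ud x\le C(d,\beta,\kappa)
\Bigl(\rho^{-\beta}\int_{B_\rho}|\nabla v|^2\,\ud x
+\lambda^{-2}\int_{B_\rho}\frac{|h|^2}{|x|^\beta}\,\ud x\Bigr).
\]
\end{lemma}

\begin{proof}
Dividing $a$ and $h$ by $\lambda$, we may assume $\lambda=1$. The flux
$J=a\nabla v+h$ is divergence free. We claim that, for almost every $\tau<\rho$,
\begin{equation}\label{eq:ball}
\int_{B_\tau}J\cdot\nabla v\,\ud x
\le\frac{\tau}{\sqrt{d-1}}\,\|J\|_{L^2(S_\tau)}\|\nabla v\|_{L^2(S_\tau)}.
\end{equation}
For any smooth $v$ and any smooth divergence free $J$, the left-hand side equals
$\int_{S_\tau}(v-m(\tau))\,J\cdot n$, and \eqref{eq:poinc} gives the claim. In
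general, mollify $J$ and $v$ separately. This preserves $\nabla\cdot J=0$. The
mollifications of $J$ and $\nabla v$ converge in $L^2_{\mathrm{loc}}(B_\rho)$, and
so, along a subsequence, in $L^2(S_\tau)$ for almost every $\tau$. This proves
\eqref{eq:ball}.

For $0<\eps<\rho$ let $W(x)=\max\{|x|,\eps\}^{-\beta}$, and let $\|\cdot\|_W$ be the
norm of $L^2(B_\rho,W\ud x)$. Since $W$ is bounded, all the norms below are finite.
On $B_\rho$ we have
\[
W(x)-\rho^{-\beta}=\int_\eps^\rho\beta\tau^{-\beta-1}\,\mathbf 1_{B_\tau}(x)\,\ud\tau\ge0 .
\]
Multiply \eqref{eq:ball} by $\beta\tau^{-\beta-1}$ and integrate over
$(\eps,\rho)$. With $\theta=\beta/\sqrt{d-1}$, the Cauchy--Schwarz inequality gives
\[
\int_{B_\rho}(W-\rho^{-\beta})\,J\cdot\nabla v\,\ud x
\le\theta\int_\eps^\rho\tau^{-\beta}\|J\|_{L^2(S_\tau)}\|\nabla v\|_{L^2(S_\tau)}\,\ud\tau
\le\theta\|J\|_W\|\nabla v\|_W .
\]
Now $|\nabla v|^2\le a|\nabla v|^2=J\cdot\nabla v-h\cdot\nabla v$ and
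$\rho^{-\beta/2}\|\cdot\|_{L^2(B_\rho)}\le\|\cdot\|_W$. Therefore
\[
\|\nabla v\|_W^2\le
\bigl(\theta\|J\|_W+\rho^{-\beta/2}\|J\|_{L^2(B_\rho)}+\|h\|_W\bigr)\|\nabla v\|_W .
\]
Inserting $|J|\le\kappa|\nabla v|+|h|$ and using $\theta<1$, we obtain
\[
(1-\kappa\theta)\|\nabla v\|_W\le
\kappa\rho^{-\beta/2}\|\nabla v\|_{L^2(B_\rho)}+3\|h\|_W .
\]
Since $\kappa\theta<1$, the lemma follows by monotone convergence as $\eps\to0$.
\end{proof}

\end{document}
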